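# On the cost of solving singular symmetric systems of linear equations with a preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a preconditioner, one Lanczos process decides whether a symmetric system is compatible and yields its minimum-residual solution of minimum Euclidean norm. With a preconditioner it still decides compatibility, but both minimizations take place in other norms. We determine, up to absolute constants, how many matrix-vector products are needed to carry them out in the Euclidean norm. For a small tolerance $\varepsilon$, the number is
$$
m\,\frac{\log(1/\varepsilon)}{\log(1+2/\tau)} .
$$
Here $\tau$ is the tangent of the largest angle between the null space and its image under the preconditioner, and $m$ is the worst-case number of preconditioned minimum-residual steps that give a reduction by $\tau/\sqrt\chi$, where $\chi$ is the condition number of the preconditioner. The result holds for every compact enclosure of the nonzero preconditioned eigenvalues. The upper bound is attained by a method with short recurrences, and the lower bound holds for all randomized algorithms.

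When only condition numbers are known, we find the exact optimal convergence factor. For semidefinite matrices it is attained by ignoring the preconditioner, even when all nonzero preconditioned eigenvalues equal one.

**MSC numbers:** 65F10, 65F08, 65F20, 68Q25

## 1 Introduction

Let $H$ be a symmetric $n\times n$ matrix, possibly indefinite and singular, and consider
$$
Hx+c=0. \tag{1.1}
$$
Singular systems arise in optimization, for example as KKT systems with dependent constraints, and their null spaces may be large. Whether or not (1.1) is compatible, it has a unique minimum-residual solution of minimum Euclidean norm, $x_*=-H^\dagger c$, with residual $g_*=Hx_*+c$.

Forsgren and Odland [5] showed that one sequence of unnormalized Lanczos triples gives either a solution or a certificate of incompatibility, and that $x_*$ can be assembled from the same triples. They left preconditioning aside. The question of this paper is what $x_*$ costs when a preconditioner $M\succ0$ is available. All statements concern exact arithmetic.

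The difficulty is well known. A preconditioned method minimizes the residual and the solution in norms defined by $M$. Choi, Paige and Saunders [3, Section 7] discuss larger reformulations that restore the Euclidean norm. Liu, Milzarek and Roosta [8] study singular preconditioners. Sugihara and Hayami [13] iterate with matrices of the form $HXH$, $X\succ0$, which preserve the range. Jiao and Chen [6] obtain $x_*$ by computing the null space when its dimension is low. They also observe that the failure of a preconditioned method depends on how far a certain projector is from being orthogonal. To our knowledge, it has not been known how much of the extra work is necessary.

Our main result, Theorem 4.4, determines this work within absolute constants, for every set that encloses the nonzero preconditioned eigenvalues. The cost is a product of two factors. One is the cost of a preconditioned solve to a specific modest accuracy. The other depends only on the tolerance and on the angle between $\mathcal N(H)$ and $M\mathcal N(H)$. The same cost applies to minimizing the residual, to minimizing the norm of the solution, and to estimating the single number $\|g_*\|^2$.

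The closest earlier bounds come from optimization. After a change of variables, computing $g_*$ is a quadratic program with Hessian $M^{-1}$ and constraint matrix $M^{-1/2}HM^{-1/2}$. Scaman et al. [11] and Salim et al. [10] found the optimal order of the cost of such problems in terms of the two condition numbers, for methods whose iterates obey a span restriction. We borrow from them the use of a fixed inner polynomial and the idea of joining many slow blocks in a chain. The treatment of arbitrary spectra, the dependence on the angle, and the determination of the necessary inner accuracy are new. Lower bounds for nonsingular systems without a preconditioner are found in [9] for deterministic algorithms and in [4, 12] for randomized ones. Our handling of randomized algorithms adapts the reduction to block Krylov methods of Chewi et al. [2].

Section 2 reviews the triples and the effect of a preconditioner, and defines the cost. In Section 3 we derive a nested Krylov method. Section 4 shows that it is optimal and gives the exact convergence factors for intervals. The probabilistic part of the lower bound is proved in the appendix.

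### 1.1 Notation

Norms are Euclidean and logarithms are natural. The null space and range of $H$ are $\mathcal N(H)$ and $\mathcal R(H)$, and $\Pi$ is the orthogonal projector onto $\mathcal R(H)$. Thus $Hx_*=-\Pi c$ and $g_*=(I-\Pi)c$. We write $\mathcal K_k(c,H)=\operatorname{span}\{c,Hc,\dots,H^{k-1}c\}$.

Throughout, $\Lambda$ is a nonempty compact subset of $\mathbb R\setminus\{0\}$. For $0<\eta<1$, let
$$
m_\Lambda(\eta)=\min\{\deg p:\ p(0)=1,\ |p|\le\eta \text{ on }\Lambda\},
$$
where $p$ ranges over real polynomials. This is the usual worst-case iteration count of the minimum-residual method for a spectrum in $\Lambda$.

## 2 Background

For a symmetric matrix $G$, the triples of [5] start from $(q_0,y_0,\delta_0)=(c,0,1)$ and satisfy
$$
(q_{k+1},y_{k+1},\delta_{k+1})=\theta_k\big[-(Gq_k,\,q_k,\,0)+\alpha_k(q_k,y_k,\delta_k)+\beta_{k-1}(q_{k-1},y_{k-1},\delta_{k-1})\big]. \tag{2.1}
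$$
Here $\alpha_k=q_k^TGq_k/q_k^Tq_k$ and $\beta_{k-1}=q_{k-1}^TGq_k/q_{k-1}^Tq_{k-1}$. The scalars $\theta_k\ne0$ are free, and the last term is absent for $k=0$. The vectors $q_k=Gy_k+\delta_kc$ are orthogonal, and the recursion ends at the first index $r$ with $q_r=0$.

By [5, Section 4], for $k<r$ the minimizer of $\|Gx+c\|$ over $\mathcal K_k(c,G)$ is
$$
x_k^{MR}=\Big(\sum_{i=0}^k\frac{\delta_i^2}{q_i^Tq_i}\Big)^{-1}\sum_{i=0}^k\frac{\delta_i}{q_i^Tq_i}\,y_i. \tag{2.2}
$$
A minimizer over $\mathbb R^n$ is $y_r/\delta_r$ if $\delta_r\neq0$, and $x_{r-1}^{MR}$ if $\delta_r=0$. We denote this minimizer by $x_k^{MR}$ for all $k\ge r$.

### 2.1 What a preconditioned method delivers

By scaling $H$, $M$ and $c$ with a common factor, we may assume that $I\preceq M\preceq\chi I$. Let $\hat H=M^{-1/2}HM^{-1/2}$, let $\hat\Pi$ be the orthogonal projector onto $\mathcal R(\hat H)$, and let
$$
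P=M^{1/2}\hat\Pi M^{-1/2}.
$$
This is the projector onto $\mathcal R(H)$ along $M\mathcal N(H)$.

Applied to the preconditioned system, the method of [5] returns $-M^{-1/2}\hat H^\dagger M^{-1/2}c$, whose residual is $g=(I-P)c$. Either $g=0$, or $y=M^{-1}g$ satisfies $Hy=0$ and $c^Ty>0$, which certifies incompatibility. If the nonzero eigenvalues of $\hat H$ lie in $\Lambda$, $p(0)=1$, and $|p|\le\eta$ on $\Lambda$, then $\|p(HM^{-1})c-g\|\le\eta\sqrt\chi\,\|c\|$. Hence
$$
m_\Lambda(\varepsilon/\sqrt\chi) \tag{2.3}
$$
products with $H$ give $g$ to accuracy $\varepsilon\|c\|$.

The vectors $x_*$ and $g_*$ are defined by $\Pi$ rather than $P$. We measure the discrepancy by the *tilt*
$$
\tau(H,M)=\max_{0\ne z\in\mathcal N(H)}\frac{\|\Pi Mz\|}{\|(I-\Pi)Mz\|},
$$
which is the tangent of the largest angle between $M\mathcal N(H)$ and $\mathcal N(H)$. It is zero if $H$ is nonsingular.

**Proposition 2.1.** *It holds that $\|P-\Pi\|=\tau(H,M)\le\tau_\chi$, where $\tau_\chi=(\chi-1)/(2\sqrt\chi)$.*

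*Proof.* The matrix $P-\Pi$ vanishes on $\mathcal R(H)$. Since $M\succ0$, every vector in $\mathcal N(H)$ equals $(I-\Pi)Mz$ for a unique $z\in\mathcal N(H)$. As $PMz=0$, we have $(P-\Pi)(I-\Pi)Mz=-\Pi Mz$, which gives the equality. The angle between $Mz$ and $\mathcal N(H)$ is at most the angle between $Mz$ and $z$. By the Kantorovich inequality, the cosine of the latter is at least $2\sqrt\chi/(\chi+1)$. ∎

The tilt can be moderate even if $\chi$ is huge. Suppose that $\|I-(H+\sigma I)M^{-1}\|\le\xi<1$ for some shift $\sigma$. Then $\|Mz-\sigma z\|\le\xi\|Mz\|$ for $z\in\mathcal N(H)$, so the tilt is at most $\xi/\sqrt{1-\xi^2}$.

### 2.2 Three problems and their cost

For $\chi>1$ and $0<\tau\le\tau_\chi$, let $\mathcal C(\Lambda,\chi,\tau)$ be the class of pairs $(H,M)$, of any order, such that
$$
I\preceq M\preceq\chi I,\qquad \operatorname{spec}(\hat H)\subseteq\{0\}\cup\Lambda,\qquad \tau(H,M)\le\tau .
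$$
For $\tau=\tau_\chi$ the last condition is automatic. Given $0<\varepsilon\le1/4$, we consider the following problems.

- **(MR)** Minimum residual: find $x$ with $\|Hx+c-g_*\|\le\varepsilon\|c\|$.
- **(MN)** Minimum norm: for $c\in\mathcal R(H)$, find $x$ with $\|x-x_*\|\le\varepsilon\|x_*\|$.
- **(DIST)** Distance to compatibility: estimate $\|g_*\|^2$ with error at most $\varepsilon\|c\|^2$.

The first two combine to give $x_*$ for a general $c$. Let $\tilde x$ solve (MR), and solve (MN) with $-H\tilde x$ in place of $c$. The result has relative error at most $\varepsilon$ with respect to $-H^\dagger\tilde c$, where $\tilde c=g_*-H\tilde x$ satisfies $\|\tilde c-c\|\le\varepsilon\|c\|$.

An *algorithm* is given $c$, all entries of $M$, and the parameters $\Lambda,\chi,\tau,\varepsilon$. It learns about $H$ only through products with vectors, which it may choose adaptively and at random. All other (measurable) computations are free. The *cost* of a problem is the least $k$ such that some algorithm with at most $k$ products succeeds with probability at least $2/3$ on every instance from the class.

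## 3 A nested Krylov method

An orthogonal projector can be recovered from an oblique projector and its transpose, an idea found in Kerzman and Stein [7]. In our setting, $PP^T$ has the same range as $H$, and its nonzero eigenvalues lie in $[1,1+\tau^2]$. Applying $P$ accurately in every iteration would, however, be too expensive.

### 3.1 A well-conditioned matrix with the range of $H$

Let $\eta=\tau/\sqrt\chi$, so that $\eta<1/2$. Let $p$ be a polynomial of degree $m$ with $p(0)=1$ and $|p|\le\eta$ on $\Lambda$, and write $1-p(\lambda)=\lambda\psi(\lambda)$. Define the symmetric matrices
$$
S=\psi(M^{-1}H)M^{-1},\qquad X=S(I+\gamma M)S,\qquad G=HXH,\qquad\text{where }\ \gamma=\frac{4\tau(1+2\tau)}{3\chi}. \tag{3.1}
$$
The matrix $SH$ approximates $P^T$, but the error may be as large as $\tau$ in the Euclidean norm. The term $\gamma M$ compensates for this.

**Proposition 3.1.** *If $(H,M)\in\mathcal C(\Lambda,\chi,\tau)$, then $\mathcal R(G)=\mathcal R(H)$, and the nonzero eigenvalues of $G$ lie in*
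$$
\Big[\frac{1+2\tau}{1+5\tau},\ (1+2\tau)(1+5\tau)\Big].
$$

*Proof.* Since $G$ is symmetric and vanishes on $\mathcal N(H)$, it suffices to bound $v^TGv$ for a unit vector $v\in\mathcal R(H)$. Put $\hat v=\hat\Pi M^{1/2}v$ and $u=SHv$, so that $\|\hat v\|\le\sqrt\chi$. The matrix $I-p(\hat H)$ vanishes on $\mathcal N(\hat H)$. Therefore
$$
u=M^{-1/2}(I-p(\hat H))\hat v,\qquad P^Tv=M^{-1/2}\hat v,\qquad v^TGv=\|u\|^2+\gamma\|M^{1/2}u\|^2 .
$$
From $\|p(\hat H)\hat v\|\le\eta\|\hat v\|$ we obtain
$$
\|u-P^Tv\|\le\eta\|\hat v\|,\qquad \tfrac12\|\hat v\|\le\|M^{1/2}u\|\le\tfrac32\|\hat v\|.
$$
Moreover $1\le\|P^Tv\|\le1+\tau$, by $v^TP^Tv=1$ and Proposition 2.1. Hence $\|u\|\le1+2\tau$, and
$$
v^TGv\le(1+2\tau)^2+\tfrac94\gamma\chi=(1+2\tau)(1+5\tau).
$$
In the other direction, the Cauchy–Schwarz inequality gives
$$
1\le\big(\|u\|+2\eta\|M^{1/2}u\|\big)^2\le\Big(1+\frac{4\eta^2}{\gamma}\Big)v^TGv=\frac{1+5\tau}{1+2\tau}\,v^TGv .\qquad ∎
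$$

A product with $G$ requires $2m$ products with $H$ and $2m$ solves with $M$. No product with $M$ is needed, since $MS=\psi(HM^{-1})$.

### 3.2 An algorithm based on the triples

We apply (2.1) to $G$ and store $XHy_k$ in place of $y_k$. The stored triples then satisfy $q_k=Hy_k+\delta_kc$ for the original matrix.

> **Algorithm 1** (A nested Krylov algorithm with $\ell$ outer steps)
>
> 1. For (MR) and (DIST), set $(q_0,y_0,\delta_0)=(c,0,1)$. For (MN), set $(q_0,y_0,\delta_0)=(HXc,Xc,0)$.
> 2. In step $k$, compute $d_k=XHq_k$ and $Gq_k=Hd_k$. Apply (2.1) with $(Gq_k,d_k,0)$ in place of $(Gq_k,q_k,0)$. Stop early if $q_{k+1}=0$.
> 3. For (MR), return $x=x_\ell^{MR}$, formed from the stored triples. For (DIST), return $\|Hx+c\|^2$ for this $x$. For (MN), return
> $$x=-\sum_{i<\ell,\ q_i\ne0}\frac{c^Ty_i}{q_i^Tq_i}\,q_i .$$

The sums can be accumulated during the iteration, so a fixed number of vectors is stored.

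**Theorem 3.2.** *Let $(H,M)\in\mathcal C(\Lambda,\chi,\tau)$ and $\ell\ge5\log(2/\varepsilon)/\log(1+2/\tau)$. Then Algorithm 1 solves each of (MR), (MN) and (DIST) with at most $2m\ell$ products with $H$.*

*Proof.* The endpoints of the interval in Proposition 3.1 have ratio $(1+5\tau)^2$. Let $\phi$ be the Chebyshev polynomial of degree $\ell$ for this interval, scaled so that $\phi(0)=1$. On the interval,
$$
|\phi|\le2\Big(1+\frac2{5\tau}\Big)^{-\ell}\le2\Big(1+\frac2\tau\Big)^{-\ell/5}\le\varepsilon .
$$

For (MR), the minimizing property of (2.2) gives $\|Hx+c\|\le\|\phi(G)c\|$. Both vectors have the component $g_*$ in $\mathcal N(H)$. Hence $\|Hx+c-g_*\|\le\|\phi(G)\Pi c\|\le\varepsilon\|c\|$. It follows that $0\le\|Hx+c\|^2-\|g_*\|^2\le\varepsilon^2\|c\|^2$, which settles (DIST). The residual is a known combination of the $q_i$ and needs no further product.

For (MN), we have $c=-Hx_*$, $q_0=-Gx_*$ and $q_i=Hy_i$, so that $q_i^Tx_*=-c^Ty_i$. Thus $x$ is the orthogonal projection of $x_*$ onto $\mathcal K_\ell(Gx_*,G)$. This space contains $x_*-\phi(G)x_*$, and so $\|x-x_*\|\le\varepsilon\|x_*\|$. Each of $q_0,\dots,q_{\ell-1}$ costs at most $2m$ products. ∎

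### 3.3 On the case when the spectrum is unknown

The polynomial $p$ need not be known in advance. One that is nearly optimal for the actual eigenvalues can be found at a one-time cost that does not depend on $\varepsilon$ or $c$. Random starting vectors were used in a related way in [14] to enclose extreme eigenvalues.

**Proposition 3.3.** *Let $\Lambda$ be the set of nonzero eigenvalues of $\hat H$, and suppose it is known only that $1\le|\lambda|\le\kappa$ on $\Lambda$. Let $0<\omega<1$, $\zeta=\omega n^{-3/2}$, $j=\lceil2\log(\kappa/\zeta)/\log(1/\eta)\rceil$ and $m=m_\Lambda(\eta)$. With probability at least $1-\omega$, at most $2jm+1$ products yield a polynomial $p$ of degree at most $2m$ with $p(0)=1$ and $|p|\le\eta$ on $\Lambda$.*

*Proof.* Let $u$ be uniformly distributed on the unit sphere. A given coordinate of $u$ is smaller than $\zeta$ in magnitude with probability at most $\zeta\sqrt n$. Hence, with probability at least $1-\omega$, all coordinates of $u$ in an eigenbasis of $\hat H$ have magnitude at least $\zeta$. Assume this. After $k$ products we know the compact set
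$$
\Lambda_k=\{\lambda:\ 1\le|\lambda|\le\kappa,\ \ \zeta|f(\lambda)|\le\|f(\hat H)u\|\text{ whenever }\deg f\le k\},
$$
and it contains $\Lambda$. Thus $m_k=m_{\Lambda_k}(\eta)\ge m$.

Let $p_0$ attain $m_\Lambda(\eta)$. If $k\ge jm+1$, the choice $f(\lambda)=\lambda p_0(\lambda)^j$ gives $\zeta|p_0|^j\le\kappa\eta^j$ on $\Lambda_k$. Then $p_0^2\le\eta$ on $\Lambda_k$, and so $m_k\le2m$. Stop at the first $k$ with $k\ge jm_k+1$, and return a polynomial attaining $m_k$. This happens for some $k$ between $jm+1$ and $2jm+1$. ∎

## 4 Optimality of the nested method

Algorithm 1 starts each inner solve from scratch. One might expect a method that mixes the two levels, or reuses information between solves, to be substantially faster. We now show that no such method exists.

### 4.1 Layers and rings

A *layering* of a pair $(H_0,M_0)$ of order $d$ is an orthogonal decomposition $\mathbb R^d=V_0\oplus\dots\oplus V_t$ such that
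$$
M_0V_j\subseteq V_j,\qquad H_0V_j\subseteq V_{j-1}+V_j+V_{j+1},
$$
where $V_{-1}=V_{t+1}=\{0\}$. A product with $H_0$ advances by one layer, and operations with $M_0$ do not advance at all. The following lemma, proved in the appendix, turns this observation into a bound for all algorithms.

**Lemma 4.1.** *Let $(H_0,M_0)\in\mathcal C(\Lambda,\chi,\tau)$ have a layering with $t\ge1$, and let $\Pi_0$ be the orthogonal projector onto $\mathcal R(H_0)$. Suppose that $\bar v^T\Pi_0v>\varepsilon$ for some unit vectors $v\in V_0$ and $\bar v\in V_t$. Then (MR) and (MN) cost at least $t-1$, and (DIST) costs at least $t/4$. This remains true if $M$ is required to be diagonal with the same distinct eigenvalues as $M_0$.*

Our examples are periodic. Let $T$ be the cyclic shift on $\mathbb R^J$, $(Ty)_i=y_{i+1}$, and let $\Delta=T-I$. For $s>0$, define $R_s$ and $\rho\in(0,1)$ by
$$
R_s=(I+s\Delta^T\Delta)^{-1},\qquad s=\frac{\rho}{(1-\rho)^2}. \tag{4.1}
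$$
Call a pair $(H,M)$ an *$(m,s)$-ring of length $J$* if the space is an orthogonal sum of cells, indexed by the integers modulo $Jm$, with the following properties.

1. The matrix $M$ maps each cell into itself, and $H$ maps each cell into the sum of itself and its two neighbors.
2. There are unit vectors $f_i$ in cell $im$, for $i$ modulo $J$, such that $f_i^T\Pi f_j\ge(R_s)_{ij}$ whenever $i\ne j$.

**Lemma 4.2.** *Suppose that $\mathcal C(\Lambda,\chi,\tau)$ contains $(m,s)$-rings of every length $J\ge3$, and let $\ell\ge1$ be an integer with $\varepsilon\le\rho^\ell/4$. Then (MR) and (MN) cost at least $m\ell-1$, and (DIST) costs at least $m\ell/4$.*

*Proof.* For integers $i$, let $\varphi_i=\frac{1-\rho}{1+\rho}\rho^{|i|}$. By (4.1), $(1+2s)\varphi_i-s\varphi_{i-1}-s\varphi_{i+1}$ equals one for $i=0$ and zero otherwise. Hence
$$
(R_s)_{ij}=\sum_{k\in\mathbb Z}\varphi_{i-j+kJ}\ge\varphi_{i-j}.
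$$
For an integer $h\ge1$, take $J=2(h+\ell)$, $\Sigma_h=\sum_{i=0}^{h-1}\rho^{2i}$, and
$$
v=\Sigma_h^{-1/2}\sum_{i=0}^{h-1}\rho^if_{-i},\qquad \bar v=\Sigma_h^{-1/2}\sum_{j=0}^{h-1}\rho^jf_{\ell+j}.
$$
Then
$$
\bar v^T\Pi v\ge\frac1{\Sigma_h}\sum_{i,j=0}^{h-1}\rho^{i+j}\varphi_{\ell+i+j}=\frac{1-\rho}{1+\rho}\,\rho^\ell\,\Sigma_h .
$$
As $h\to\infty$, the right-hand side tends to $\rho^\ell/(1+\rho)^2>\varepsilon$. Fix $h$ so that it exceeds $\varepsilon$.

Consider the arc of cells $-(h-1)m,\dots,0$, and assign a cell at cyclic distance $e$ from this arc to layer $\min\{e,m\ell\}$. This is a layering with $t=m\ell$, $v\in V_0$ and $\bar v\in V_t$. Lemma 4.1 completes the proof. ∎

### 4.2 The cost for a general spectrum

The ring will be built from a block with two terminals. Both terminals overlap the null vector of the block, but fewer than $m_\Lambda(\eta)$ products do not connect them.

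**Lemma 4.3.** *Let $0<\eta<1$, $m=m_\Lambda(\eta)$ and $0<w\le\eta/2$. There are a diagonal matrix $D$ and unit vectors $a,b,z$ such that the nonzero eigenvalues of $D$ lie in $\Lambda$, the vector $z$ spans $\mathcal N(D)$, and*
$$
a^Tz=b^Tz=\sqrt w,\qquad a^TD^jb=0,\quad j=0,\dots,m-1 .
$$
*Moreover, $(D,I)$ has a layering $V_0,\dots,V_m$ with $a\in V_0$ and $b\in V_m$.*

*Proof.* Let $\zeta=w/(1-w)$, so that $\zeta\le\eta$, and let $\pi(\lambda)=(1,\lambda,\dots,\lambda^{m-1})$. We claim that $-\zeta\pi(0)$ lies in the convex hull of $\{\pm\pi(\lambda):\lambda\in\Lambda\}$, which is compact. Otherwise, a separating hyperplane gives a polynomial $p$ of degree less than $m$ with $\zeta|p(0)|>\max_\Lambda|p|$. Then $p/p(0)$ contradicts the definition of $m$.

Hence there are finitely many points $\lambda_i\in\Lambda$, signs $\sigma_i$, and weights $\mu_i>0$ with sum one, such that
$$
\sum_i\mu_i\sigma_ip(\lambda_i)=-\zeta p(0)\qquad\text{whenever }\deg p<m .
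$$
Let $D=\operatorname{diag}(0,\lambda_1,\lambda_2,\dots)$, let $z$ be the first coordinate vector, and let
$$
a=\big(\sqrt w,\ (\sqrt{(1-w)\mu_i}\,)_i\big),\qquad b=\big(\sqrt w,\ (\sigma_i\sqrt{(1-w)\mu_i}\,)_i\big).
$$
Then $a^Tp(D)b=wp(0)-(1-w)\zeta p(0)=0$ for $\deg p<m$.

Finally, take $V_j=\mathcal K_{j+1}(a,D)\cap\mathcal K_j(a,D)^\perp$ for $j<m$, and $V_m=\mathcal K_m(a,D)^\perp$. For $i\ge j+2$, the space $V_i$ is orthogonal to $\mathcal K_{j+2}(a,D)\supseteq DV_j$. Since $D$ is symmetric, this is a layering. ∎

We can now prove the main result.

**Theorem 4.4.** *Let $\Lambda$ be any nonempty compact subset of $\mathbb R\setminus\{0\}$, and let $\chi>1$, $0<\tau\le\tau_\chi$ and $0<\varepsilon\le1/4$. Put*
$$
m=m_\Lambda(\tau/\sqrt\chi),\qquad \ell_-=\Big\lfloor\frac{\log(1/(4\varepsilon))}{2\log(1+2/\tau)}\Big\rfloor,\qquad \ell_+=\Big\lceil\frac{5\log(2/\varepsilon)}{\log(1+2/\tau)}\Big\rceil .
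$$
*Then the following holds on $\mathcal C(\Lambda,\chi,\tau)$.*

*a) The costs of (MR) and (MN) lie between $m\ell_--1$ and $2m\ell_+$.*

*b) The cost of (DIST) lies between $m\ell_-/4$ and $2m\ell_+$.*

*In particular, if $\varepsilon\le\frac18(1+2/\tau)^{-4}$, then all three costs are within absolute constant factors of*
$$
m_\Lambda\Big(\frac{\tau}{\sqrt\chi}\Big)\,\frac{\log(1/\varepsilon)}{\log(1+2/\tau)}. \tag{4.2}
$$
*The lower bounds hold even if $M$ is diagonal with entries $1$ and $\chi$.*

*Proof.* The upper bounds follow from Theorem 3.2. For the lower bounds, we construct $(m,s)$-rings with $s=\tau^2/4$.

Apply Lemma 4.3 with $\eta=\tau/\sqrt\chi$ and $w=2s/(\chi-1)$. The condition $w\le\eta/2$ follows from $\tau\le\tau_\chi$. Take $J$ orthogonal copies of the block, with vectors $a_i,b_i,z_i$ indexed modulo $J$, and let $\hat H$ be the direct sum of the copies of $D$. The vectors
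$$
f_i=(a_{i+1}-b_i)/\sqrt2
$$
are orthonormal, since $a^Tb=0$. Let $F$ and $Z$ have columns $f_i$ and $z_i$, and define
$$
B=I+(\chi-1)FF^T,\qquad M=\chi B^{-1},\qquad H=M^{1/2}\hat HM^{1/2}.
$$
The eigenvalues of $M$ are $1$ and $\chi$, and those of $\hat H$ lie in $\{0\}\cup\Lambda$. Furthermore,
$$
F^TZ=\sqrt{w/2}\;\Delta,\qquad Z^TBZ=I+s\Delta^T\Delta=R_s^{-1}. \tag{4.3}
$$

First we bound the tilt. A nonzero vector of $\mathcal N(H)$ is a multiple of $B^{1/2}Zy$ with $\|y\|=1$, and its image under $M$ is parallel to $B^{-1/2}Zy$. These two vectors have inner product one. The second has norm at most one. By (4.3) and $\|\Delta\|\le2$, the first has squared norm at most $1+4s=1+\tau^2$. The tangent of their angle is therefore at most $\tau$, and $(H,M)\in\mathcal C(\Lambda,\chi,\tau)$.

Next we define the cells. Place layer $j$ of copy $i$ in cell $(i-1)m+j$. Then $b_i$ and $a_{i+1}$, and hence $f_i$, lie in cell $im$. It follows that $M$ and $M^{1/2}$ preserve each cell. Since $\hat H$ couples only neighboring cells, so does $H$.

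It remains to compute $F^T\Pi F$. By (4.3), the orthogonal projector onto $\mathcal N(H)$ is $B^{1/2}ZR_sZ^TB^{1/2}$. Since $B^{1/2}F=\sqrt\chi\,F$ and circulant matrices commute,
$$
F^T(I-\Pi)F=\frac{\chi w}2\,\Delta R_s\Delta^T=\frac{\chi}{\chi-1}(I-R_s),\qquad\text{so that}\qquad F^T\Pi F=\frac{\chi R_s-I}{\chi-1}.
$$
The entries of $R_s$ are nonnegative, so $(H,M)$ is an $(m,s)$-ring.

By (4.1), $\rho^{-1/2}-\rho^{1/2}=2/\tau$, which gives $\rho\ge(1+2/\tau)^{-2}$. Hence $\varepsilon\le\rho^{\ell_-}/4$. If $\ell_-\ge1$, Lemma 4.2 gives the lower bounds, and otherwise they are trivial. Finally, the condition for (4.2) implies $\ell_-\ge2$ and $\varepsilon\le1/8$. The roundings, the subtracted one and the constants inside the logarithms then change the bounds by absolute factors only. ∎

It is instructive to compare (4.2) with the cost (2.3) of an ordinary preconditioned solve.

**Example 4.5.** Let $\Lambda=[1,2]$ and $\tau=1$, with $\chi$ large. An ordinary solve takes $O(\log\chi+\log(1/\varepsilon))$ products. The three Euclidean problems cost $\Theta(\log\chi\cdot\log(1/\varepsilon))$. The preconditioner thus remains very effective, whatever the dimension of the null space, but the sum is necessarily replaced by a product.

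**Example 4.6.** Let $\Lambda$ be finite. The preconditioned Lanczos process then ends after at most $|\Lambda|+1$ steps with an exact solution or certificate. If $\chi\ge2$ and nothing is known about the tilt, the Euclidean problems cost $\Theta(m_\Lambda(1/2)\sqrt\chi\log(1/\varepsilon))$ for small $\varepsilon$. Here we used $1/4\le\tau_\chi/\sqrt\chi<1/2$ and $m_\Lambda(1/4)\le2m_\Lambda(1/2)$. Finite termination is lost, and any initial stagnation of the preconditioned method is paid for repeatedly.

### 4.3 On the case when only condition numbers are known

For intervals, a different ring gives the exact convergence factor.

**Theorem 4.7.** *Let $\kappa\ge1$, $\chi>1$ and $0<\varepsilon\le1/4$. Let either $\Lambda=[1,\kappa]$ and $j=1$, or $\Lambda=[-\kappa,-1]\cup[1,\kappa]$ and $j=2$. Put $K=\kappa^j\chi$ and $\rho=(\sqrt K-1)/(\sqrt K+1)$. On $\mathcal C(\Lambda,\chi,\tau_\chi)$, the costs of (MR) and (MN) lie between*
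$$
j\Big\lfloor\frac{\log(1/(4\varepsilon))}{\log(1/\rho)}\Big\rfloor-1\qquad\text{and}\qquad j\Big\lceil\frac{\log(2/\varepsilon)}{\log(1/\rho)}\Big\rceil .
$$

*Proof.* For the upper bound, let $Y=I$ if $j=1$ and $Y=M^{-1}H$ if $j=2$. Then $G=HY=M^{1/2}\hat H^jM^{1/2}$ is symmetric and has the range of $H$. By Ostrowski's theorem on congruences, its nonzero eigenvalues lie in $[1,K]$. Write the scaled Chebyshev polynomial of degree $\ell$ for $[1,K]$ as $\phi(\lambda)=1-\lambda\psi(\lambda)$, so that $|\phi|\le2\rho^\ell$ there.

The vector $x=-Y\psi(G)c$ satisfies $Hx+c-g_*=\phi(G)\Pi c$. If $c=-Hx_*$, the vector $x=-\psi(G)Y^Tc$ satisfies $x_*-x=\phi(G)x_*$. Each takes at most $j\ell$ products, which gives the upper bound.

For the lower bound, let $s=(K-1)/4$, which corresponds to $\rho$ in (4.1), and define
$$
C=\frac12\begin{pmatrix}I+T\\ \sqrt K\,\Delta\end{pmatrix},\qquad M_1=\begin{pmatrix}I&0\\0&\chi I\end{pmatrix}.
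$$
Since $(I+T)^T(I+T)=4I-\Delta^T\Delta$, we have
$$
C^TC=R_s^{-1},\qquad C^TM_1^{-1}C=I+\frac{\kappa^j-1}4\Delta^T\Delta .
$$
The eigenvalues of the second matrix lie in $[1,\kappa^j]$. Hence the class contains the pair
$$
H=CC^T,\ \ M=M_1\quad(j=1),\qquad\qquad H=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\ \ M=\begin{pmatrix}M_1&0\\0&I\end{pmatrix}\quad(j=2).
$$
Let the $f_i$ be the first $J$ coordinate vectors. The orthogonal projector onto $\mathcal R(C)$ is $CR_sC^T$, so in both cases
$$
F^T\Pi F=\Big(I-\frac14\Delta^T\Delta\Big)R_s=\frac{KR_s-I}{K-1}.
$$
Place coordinate $i$ of each of the first two blocks in cell $ji$. If $j=2$, place coordinate $i$ of the third block in cell $2i-1$. This gives a $(j,s)$-ring, and Lemma 4.2 applies. ∎

The optimal convergence factor per product is therefore exactly $\rho^{1/j}$. In the semidefinite case it is attained without using $M$, and for (MR) by the unpreconditioned method of [5]. This holds even for $\kappa=1$, where $HM^{-1}H=H$ and one solve with $M$ gives an exact solution of every compatible system.

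In the indefinite case, the standard bound without a preconditioner is of order $\kappa\chi\log(1/\varepsilon)$. The preconditioner reduces this to order $\kappa\sqrt\chi\log(1/\varepsilon)$, and iterating with $HM^{-1}H$ is optimal.

## 5 Summary and conclusion

Without a preconditioner, the Lanczos triples give the certificate of incompatibility and the minimum-residual solution of minimum norm together. We have shown that preconditioning separates these tasks. The first needs one preconditioned solve. The second has the worst-case cost (4.2), for every enclosure of the spectrum, and a nested method based on the same triples attains it within an absolute constant.

The preconditioned eigenvalues are therefore not enough to judge a preconditioner for a singular problem. If the tilt is bounded, $O(\log(1/\varepsilon))$ inexact solves suffice and no basis of the null space is needed. If the tilt is not controlled and $H\succeq0$, even a perfect preconditioned spectrum does not improve the worst-case convergence factor.

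Our costs are uniform in the dimension, and the hard instances have large order and large nullity. For small nullity, computing the null space as in [6] may be cheaper, and we have not determined the joint dependence on the nullity. The best constant in (4.2) and the behavior of Algorithm 1 in finite precision also remain open.

## A Appendix

### A.1 Proof of Lemma 4.1

Work in an orthonormal basis of eigenvectors of $M_0$, each lying in one layer, and let $j(i)$ be the layer of the $i$th basis vector. For a large integer $\nu$, let $U_0,\dots,U_t$ be independent, uniformly distributed orthogonal $\nu\times\nu$ matrices. Put
$$
U=\operatorname{diag}(U_{j(1)},\dots,U_{j(d)}),\qquad H=U(H_0\otimes I)U^T,\qquad M=M_0\otimes I .
$$
The fixed diagonal matrix $M$ commutes with $U$. Hence $(H,M)\in\mathcal C(\Lambda,\chi,\tau)$ and $\Pi=U(\Pi_0\otimes I)U^T$. For $x=(x_1,\dots,x_d)$ with $x_i\in\mathbb R^\nu$,
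$$
(Hx)_{i'}=\sum_{i:\ |j(i)-j(i')|\le1}(H_0)_{i'i}\,U_{j(i')}U_{j(i)}^Tx_i. \tag{A.1}
$$

Let $\Gamma=\bar v^T\Pi_0v>\varepsilon$, and consider an algorithm with $k$ products. We fix its internal random choices. All estimates below are uniform in these choices, and we let $\nu\to\infty$ with $k$ and $d$ fixed.

**A more informative way of answering products.** We keep a list of hidden vectors in $\mathbb R^\nu$, called *seeds*. A seed $g$ is *present* in layer $j$ once its *image* $U_jg$ has been disclosed to the algorithm. Initially, a standard Gaussian seed $g_0$, independent of the $U_j$, is present in layer $0$. We use two operations.

- *Passing* an existing seed to layer $j$ discloses its image there.
- *Creating* a seed for a vector $x$ in layer $j$, where $x$ is determined by the images so far, works as follows. By a fixed rule, choose a unit vector $y$ orthogonal to the images in layer $j$ such that $x$ lies in the span of $y$ and these images. Let $E$ be the span of the seeds present in layer $j$. Draw a standard Gaussian vector $g'\in E$ and an independent chi-distributed scalar $\xi$ with $\nu-\dim E$ degrees of freedom. The new seed is $g=g'+\xi U_j^Ty$, and $U_jg$ is disclosed.

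After a creation, $x$ is almost surely a linear combination of the images in layer $j$.

To answer a product with $x=(x_1,\dots,x_d)$, create a seed for each $x_i$ in layer $j(i)$. Then pass every seed from the layers where it is present to the neighboring layers. By (A.1), $Hx$ is now determined by $H_0$ and the images. We may therefore regard the output of the algorithm as a function of the images. Which seed is present in which layer at each stage is not random, and each product extends the reach of a seed by at most one layer in each direction.

**The distribution of seeds and images.** The following property holds at every stage. Conditionally on the seeds and images so far, the $U_j$ are independent, and $U_j$ is uniformly distributed among the orthogonal matrices that map the seeds present in layer $j$ to their images. Indeed, apart from independent randomness, each operation observes one $U_j$ or $U_j^T$ at a vector determined by the conditioning variables, and this preserves the property.

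In a creation, $U_j^Ty$ is thus uniform on the unit sphere of $E^\perp$. Hence the new seed is standard Gaussian and independent of the past. Its image $U_jg'+\xi y$ is determined by the earlier images and the inner products among the seeds now present in layer $j$. In a passing, the new image is uniform among the vectors with the prescribed length and the prescribed inner products with the earlier images in that layer. Composing these conditional distributions gives the following.

> $(*)$ The seed $g_0$ and the created seeds are independent standard Gaussian vectors. Given all seeds, the distribution of the images depends only on the inner products between seeds that are present in a common layer, including their lengths.

**Problems (MR) and (MN).** Suppose that $k+1<t$. Define the unit vectors
$$
u=U(v\otimes g_0)/\|g_0\|,\qquad \bar u=U(\bar v\otimes g_0)/\|g_0\| .
$$
Then $u$ is determined by the initial image, and $\bar u^T\Pi u=\Gamma$.

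For (MR), run the algorithm with $c=-u$ and let $z=Hx$. For (MN), run it with $c=-Hu$ and let $z=x$. In both cases $z$ is obtained with $k+1$ products, and success implies $\|z-\Pi u\|\le\varepsilon$. Hence success implies
$$
\bar u^Tz\ge\Gamma-\varepsilon>0,\qquad\|z\|\le2. \tag{A.2}
$$

Create a seed for each block $z_i$ in layer $t$. The seed $g_0$ has not reached this layer, so each $U_t^Tz_i$ lies in the span of the other seeds, of which there are at most $(k+2)d$. Let $\pi$ be the length of the projection of $g_0/\|g_0\|$ onto this span. Then $|\bar u^Tz|\le\pi\|z\|$, and $(*)$ gives $\mathbb E\,\pi^2\le(k+2)d/\nu$. The probability of (A.2) therefore tends to zero as $\nu\to\infty$. A successful algorithm must have $k\ge t-1$.

**Problem (DIST).** Suppose that $4k<t$, and let $\sigma\in\{1,-1\}$. At the start, we additionally make $\sigma g_0$ present in layer $t$, and treat it as a separate seed. Let
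$$
c=U\big((v+\sigma\bar v)\otimes g_0\big)/(\sqrt2\,\|g_0\|).
$$
This is a unit vector, formed from the two initial images by a rule that does not involve $\sigma$. We have
$$
\|g_*\|^2=1-\tfrac12\big(v^T\Pi_0v+\bar v^T\Pi_0\bar v\big)-\sigma\Gamma .
$$
The two possible values differ by more than $2\varepsilon$. For a successful algorithm, the two output distributions therefore have total variation distance at least $1/3$.

The seed $g_0$ stays in layers at most $k$, and $\sigma g_0$ stays in layers at least $t-k$. They never meet, so the derivation of $(*)$ is unchanged, and the rule that produces the images from the inner products does not involve $\sigma$. A created seed stays within distance $k$ of the layer where it was created. Since $4k<t$, it cannot meet both $g_0$ and $\sigma g_0$. Let $W$ be the Gram matrix of $g_0$ and the $kd$ created seeds. For the relevant inner products, changing $\sigma$ then amounts to changing the signs of a fixed symmetric set of off-diagonal entries of $W$.

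We use the following known fact [1]. For the Gram matrix $W$ of a fixed number of independent standard Gaussian vectors in $\mathbb R^\nu$, the matrix $(W-\nu I)/\sqrt\nu$ converges in total variation, as $\nu\to\infty$, to a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians. The limit is invariant under the sign changes above. Hence the total variation distance between the two output distributions tends to zero. A successful algorithm must have $k\ge t/4$. ∎
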